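\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bone}{\boldsymbol{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{\bf The statistical cost of depth in recursive integration of spatial models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Recursive integration fits a Gaussian process model on small spatial
blocks and merges the block scores up a tree, with optimal weights at every merge.
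We study how its efficiency, relative to one optimal merge of all blocks and in the
limit of many replicates, depends on the number of resolutions $M$. If the
covariance matrix of the standardized block scores has condition number at most
$\kappa$, working independence has efficiency at least $\eta=4\kappa/(1+\kappa)^2$.
We find the exact worst case for recursive integration over all such models and all
partitions with $M\ge2$ resolutions. It is of order $\eta^M$. For every $\kappa>1$
we also obtain a stationary Gaussian field, with non-summable covariances, on which
recursion over quadrants loses a power of the number of blocks. For stationary,
well-conditioned scores with summable covariances and cubic partitions, the loss
stays bounded, but the recursion never improves on working independence in the
growing-domain limit. Under standard large-sample conditions, a closed-form
correction is at least as efficient as both estimators and has the best worst-case
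efficiency among linear rules that compress the scores in one pass.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This work is motivated by Gaussian process models for replicated images, such as
those used to study functional connectivity in the Autism Brain Imaging Data
Exchange. With thousands of voxels per image, the full likelihood is too costly.
Hector, Reich and Eloyan (2023) addressed this with Multi-Resolution Recursive
Integration (MRRI). They partition the domain into $M$ nested resolutions, fit the
model on each block at the finest resolution, and merge neighbouring sets by the
optimal generalized method of moments (GMM; Hansen, 1982) until one estimator
remains. Each merge passes on only as many estimating functions as there are
parameters, so only small matrices are inverted. They prove consistency and
asymptotic normality, and argue from the optimality of each merge that the result
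is highly efficient. The number of resolutions is chosen mainly for computational
reasons. We ask what an additional resolution costs statistically.

There are two natural benchmarks. One merges all block scores in a single GMM step
(Hector and Song, 2021). The other adds them, which gives the composite likelihood
(CL) under working independence (Lindsay, 1988; Varin et al., 2011). These compare
as generalized and ordinary least squares do. The Kantorovich inequality bounds the
loss of CL in terms of a condition number, whatever the number of blocks (Watson,
1967; Bloomfield and Watson, 1975). Since MRRI uses some of the dependence that CL
ignores, one might expect it to fall between the two.

Locally optimal merging appears in several other literatures. Takos and Hadjicostis
(2005) bound the loss of two-stage sensor fusion by a sensitivity analysis, and
Cotton (2026) computes the loss of two-stage portfolio optimization under rank-one
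dependence between clusters. Hsu et al.\ (2011) study trees of least squares
predictors, whose representational power they place between naive Bayes and full
regression. Rulli\`ere et al.\ (2018) use such trees for kriging. In the networks of
Kearns et al.\ (2025) and Bateni et al.\ (2026), features recur along a path and
depth helps, whereas in MRRI each block enters once. Mukerjee (2021) observed that
enlarging contiguous blocks can make a block likelihood less informative. We know of
no earlier sharp bound on the loss in terms of depth and conditioning, nor of an
example in which recursion loses a rate under uniformly well-conditioned dependence.

We show that MRRI can be arbitrarily worse than CL even when the condition number is
arbitrarily close to one. Our main result is a sharp multi-resolution Kantorovich
inequality: in the worst case over models and partitions, the factor that CL pays
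once is paid at every resolution. We then show that geometric decay in $M$ occurs
for one fixed stationary Gaussian field on the planar lattice, partitioned into
quadrants. For stationary, well-conditioned scores on cubic partitions, summable
covariances rule this out. Even then, any departure of the MRRI weights from those
of CL leaves a deficit that persists as the domain grows. Finally, we propose an
anchored estimator that removes the dependence on $M$, and we prove that no linear
one-pass rule with compressed messages has a better worst-case guarantee. All
comparisons are between asymptotic covariances as the number of replicates grows
with the partition fixed. Limits in $M$ are taken afterwards.

Section~\ref{sec:method} sets up the problem and states the results.
Section~\ref{sec:calculations} evaluates them in examples, including a simulation
design of Hector et al.\ (2023). Section~\ref{sec:discussion} discusses limitations.
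All proofs are in the Appendix.

\section{Efficiency of Recursive Model Integration}
\label{sec:method}

\subsection{Problem set-up}
\label{subsec:setup}

We observe $N$ independent and identically distributed replicates of covariates and
of a field $y_i(\mS)$ that is Gaussian given the covariates. The model has parameter
$\theta\in\mathbb{R}^p$ with true value $\theta_0$. The domain $\mA_0=\mS$ is at
resolution $0$. For $m=1,\ldots,M$, each set at resolution $m-1$ is divided into
$K_m\ge2$ \emph{children} at resolution $m$. The $K=K_1\cdots K_M$ sets at
resolution $M$ are the \emph{blocks}.

Let $\psi_k$ be the score of block $k$ for one replicate at $\theta_0$, with
positive definite information $\mI_k$. Stack the standardized scores
$z_k=\mI_k^{-1/2}\psi_k$ into $z\in\mathbb{R}^{pK}$. The variability and sensitivity
of $z$ are
\[
R=\V(z)\in\mathbb{R}^{pK\times pK},\qquad
D=(\mI_1^{1/2},\ldots,\mI_K^{1/2})^\top\in\mathbb{R}^{pK\times p}.
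\]
The diagonal blocks of $R$ are identities, and we assume that $R$ is positive
definite. Every such $R$ arises, with $D=\bone_K\otimes I_p$, from the
\emph{location model} $y_i\sim\mN(D\theta,R)$ with $p$ locations per block. We write
$\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or operator norm, and
$\col$ for column space.

For $W$ of full column rank, optimal GMM based on $W^\top z$ has Godambe information
$j(W)=D^\top W(W^\top RW)^{-1}W^\top D$. It depends only on $\col(W)$, so we also
apply $j$ to subspaces. Indeed,
\begin{equation}
x^\top j(W)x=\max_{0\ne u\in\col(W)}\frac{(u^\top Dx)^2}{u^\top Ru},
\qquad x\in\mathbb{R}^p.
\label{e:variational}
\end{equation}
One-step GMM and CL have informations $j_g=D^\top R^{-1}D$ and $j_c=j(D)$. An
estimator with information $j$ has \emph{efficiency at least} $E$ if
$j\succeq Ej_g$.

MRRI attaches to each set $\mA$ of the partition a $p$-dimensional \emph{weight
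space} $\mW_\mA\subset\mathbb{R}^{pK}$, supported on the blocks in $\mA$. For a
block, this is the span of its $p$ coordinates. For any other set, let $U_\mA$
juxtapose orthonormal bases of the weight spaces of its children. Then
\begin{equation}
\mW_\mA=\col\bigl(U_\mA G_\mA^{-1}U_\mA^\top D\bigr),\qquad
G_\mA=U_\mA^\top RU_\mA,
\label{e:recursion}
\end{equation}
and $j(\mW_\mA)=j(U_\mA)$. Up to a change of basis, \eqref{e:recursion} is the
population recursion in Section~2.4 of Hector et al.\ (2023), and
$j_r=j(\mW_{\mA_0})$ is their $j_0(\theta_0)$. Their Theorem~1 states that, under
regularity conditions, the recursive estimator satisfies
$\sqrt N(\widehat\theta_r-\theta_0)\to\mN(0,j_r^{-1})$ in distribution. Their
sequential estimator has the same limit, so our results concern both.

Throughout, $\kappa$ is an upper bound on the condition number of $R$, and
\[
\delta=\frac{\kappa-1}{\kappa+1},\qquad
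\eta=1-\delta^2=\frac{4\kappa}{(1+\kappa)^2}.
\]
The condition number is controlled by the covariance of the data.

\begin{lemma}
\label{l:gaussian}
Let $C$ be the covariance of $y_i(\mS)$ given the covariates, and let $C_B$ be its
block diagonal part. Suppose $c_1C_B\preceq C\preceq c_2C_B$ for all covariate
values, where $0<c_1\le1\le c_2$. Then the eigenvalues of $R$ lie in
$[c_1^2,c_2^2]$.
\end{lemma}

Thus $\kappa$ stays bounded as a lattice domain grows if there is a nugget effect
and the covariances are uniformly absolutely summable.

\subsection{A Multi-Resolution Kantorovich Inequality}
\label{subsec:kantorovich}

The classical Kantorovich inequality gives
\begin{equation}
\eta\,j_g\preceq j_c\preceq j_g.
\label{e:classical}
\end{equation}
Since $j_r\preceq j_g$, MRRI can improve on CL by a factor of at most $1/\eta$. With
one resolution, $j_r=j_g$. Theorem~\ref{t:sharp} determines how much can be lost
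with more.

\begin{theorem}
\label{t:sharp}
Let $M\ge2$, $p\ge1$ and $\kappa>1$, and define
\[
E_M(\kappa)=\frac{\eta^M}{\bigl\{1+\delta(1-\eta^{M-1})^{1/2}\bigr\}^2}.
\]
\begin{enumerate}
\item[(i)] For any $K_1,\ldots,K_M$ and any model in which $R$ has condition number
at most $\kappa$, $j_r\succeq E_M(\kappa)\,j_g$.
\item[(ii)] The constant cannot be increased. For $b=8,12,16,\ldots$ there is a
location model with $K_1=\cdots=K_M=b$ and condition number $\kappa$ in which
$j_r=E^{(b)}j_g$, where $E^{(b)}\to E_M(\kappa)$ as $b\to\infty$.
\end{enumerate}
\end{theorem}

We have $\eta^M/4\le E_M(\kappa)\le\eta^M$. Also
$E_2(\kappa)=4\kappa^2/(1+\kappa^2)^2$, so two resolutions already have the worst
case that CL would have if the condition number were squared.

The proof follows the angle between the weight space and $\col(D)$. An optimal
merge tilts the weights away from $\col(D)$, giving up sensitivity in exchange for
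lower variance. Correlation with sets that enter later can cancel the reduction in
variance. The sensitivity cannot be recovered, because the other directions have
been discarded. The construction in part (ii) makes this happen at all resolutions
on mutually orthogonal subspaces, so that the condition number does not accumulate.

\subsection{Stationary Fields}
\label{subsec:stationary}

\subsubsection{Loss of the Rate}

The extremal models in Theorem~\ref{t:sharp} have many children per set and change
with $M$. Geometric decay needs neither feature, and it is compatible with
stationarity and nearest-neighbour partitioning.

\begin{theorem}
\label{t:rate}
There is an absolute constant $c>0$ with the following property. For every
$\kappa>1$ there is a stationary Gaussian field $z$ on $\Z^2$, with mean zero, unit
variance and spectral density $f$ satisfying $\sup f\le\kappa\inf f$, such that the
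following holds for all $M\ge1$. Observe $y_i(s)=\theta+z_i(s)$ on
$\{0,\ldots,2^M-1\}^2$, where the $z_i$ are independent copies of $z$, and split
into quadrants down to single locations, so that $K=4^M$. Then
\[
j_r=K^{1-\gamma}\quad\text{with}\quad\gamma=\log_4(1+c^2\delta^2)>0,
\qquad\text{whereas}\qquad j_c\ge K/\kappa.
\]
\end{theorem}

The spectrum can therefore be uniformly as close to white noise as we wish, while
MRRI has a slower rate in $K$ than the sample mean. By Theorem~\ref{t:sharp}, no
such example can have $\gamma>-\log_4(1-\delta^2)$. The order $\delta^2$ of the
exponent is thus sharp as $\kappa\to1$. Since $f$ is bounded below, the field has a
nugget component. Blocks of size $n\times n$ are covered by placing independent
copies of $z$ on the cosets of $n\Z^2$, which preserves stationarity and leaves $R$
unchanged.

The proof finds a field that is reproduced in law by one step of MRRI with slightly
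unequal weights. Its spectral density is a bounded fixed point of a transfer
operator. Nonconstant bounded fixed points of such operators are known to exist from
wavelet theory (Dutkay and Silvestrov, 2011). Here the weights that define the
operator must also be optimal for the fixed point, and the fixed point must be
nearly constant. This requires an estimate that is uniform as the weights approach
equality, which we prove directly.

\subsubsection{Short-Range Dependence}

Fix integers $b\ge2$ and $d\ge1$. Index the blocks by $\{0,\ldots,b^M-1\}^d$, and
divide every cube into $b^d$ congruent cubes, so that $K=b^{dM}$. We use the
following condition.
\begin{enumerate}
\item[(S)] For all $M$, $\mI_k=\mI$ and $\Cov(z_k,z_{k'})=\rho(k'-k)$, where $\mI$
and $\rho$ do not depend on $M$. The eigenvalues of $R$ are at least $\lambda>0$ for
all $M$, and $\Lambda=\sum_{h\in\Z^d}\|\rho(h)\|<\infty$.
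\end{enumerate}

\begin{theorem}
\label{t:short}
Under (S), for any $p$, the following hold as $M\to\infty$.
\begin{enumerate}
\item[(i)] Both $Kj_g^{-1}$ and $Kj_c^{-1}$ converge to
$\Omega=\mI^{-1/2}\{\sum_h\rho(h)\}\mI^{-1/2}$.
\item[(ii)] $Kj_r^{-1}$ converges to a finite matrix $\Omega_r\succeq\Omega$.
\item[(iii)] $\Omega_r=\Omega$ if and only if $\mW_{\mA_0}=\col(D)$ for every $M$,
that is, if and only if the MRRI estimating function is always equivalent to the CL
score.
\end{enumerate}
\end{theorem}

Part (i) is the familiar asymptotic efficiency of least squares (Grenander, 1954).
Part (ii) bounds the loss of MRRI uniformly in depth, without requiring the
dependence to be weak. Its proof shows that the weights cannot accumulate near the
faces of the cubes. It also implies that the field in Theorem~\ref{t:rate} has
non-summable covariances. Part (iii) says that MRRI is efficient in the limit only
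when its weighting has no effect. The next result shows that this can happen, and
that the limiting efficiency can also be arbitrarily small.

\begin{corollary}
\label{c:extremes}
(a) Under (S), if $b=2$ and $\rho$ is even in each coordinate separately, then
$j_r=j_c$ for every $M$. (b) For every $\kappa>1$ and $\varepsilon>0$, there is a
stationary Gaussian field on $\Z^2$ with finitely supported covariance and
$\sup f\le\kappa\inf f$ for which $\Omega/\Omega_r<\varepsilon$ in the design of
Theorem~\ref{t:rate}.
\end{corollary}

\subsection{Anchored Model Integration}
\label{subsec:anchored}

The loss arises from discarding $\col(D)$, which is cheap to keep. Let each set pass
on the unweighted sum of its block scores together with its MRRI estimating
function. This doubles the message, from $p$ to $2p$ numbers per replicate.

Let $\widehat\theta_c=(\sum_k\widehat\mI_k)^{-1}\sum_k\widehat\mI_k\widehat\theta_k$
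be the closed-form version of the CL estimator, where $\widehat\theta_k$ and
$\widehat\mI_k$ are the maximum likelihood estimator and estimated information in
block $k$. The influence functions of CL and MRRI are
$\xi_c=(D^\top D)^{-1}D^\top z$ and $\xi_r=(W^\top D)^{-1}W^\top z$, where $W$ is a
basis of $\mW_{\mA_0}$. Let $\widehat\Delta\succeq0$ and $\widehat\Gamma$ estimate
$\Delta=\V(\xi_r-\xi_c)$ and $\Gamma=\Cov(\xi_c,\xi_r-\xi_c)$, for instance by
sample moments of the estimated influence functions. The \emph{anchored} estimator
is the control variate adjustment
\[
\widehat\theta_a=\widehat\theta_c
-\widehat\Gamma\bigl(\widehat\Delta+N^{-1/4}I_p\bigr)^{-1}
(\widehat\theta_r-\widehat\theta_c).
\]
The ridge term allows for singular $\Delta$, as in Corollary~\ref{c:extremes}(a). We
assume the usual large-sample behaviour of the ingredients.
\begin{enumerate}
\item[(A)] As $N\to\infty$ with the partition fixed, $\widehat\theta_c$ and
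$\widehat\theta_r$ are asymptotically linear with influence functions $\xi_c$ and
$\xi_r$. Moreover, $\widehat\Delta-\Delta$ and $\widehat\Gamma-\Gamma$ are
$O_p(N^{-1/2})$.
\end{enumerate}

One might hope for a better guarantee from longer messages. A \emph{linear one-pass
rule} assigns to each set $\mA_l$ at resolution $1$ a subspace $\mV_l$ of weights
supported on $\mA_l$, $l=1,\ldots,K_1$. The assignment may use $D$ and all entries
of $R$ within these sets, but no entries between them. The best information
obtainable from the transmitted functions is $j(\mV)$, where
$\mV=\mV_1\oplus\cdots\oplus\mV_{K_1}$.

\begin{theorem}
\label{t:anchored}
Let $\kappa>1$.
\begin{enumerate}
\item[(i)] Suppose (A) holds and $R$ has condition number at most $\kappa$. Then
$\sqrt N(\widehat\theta_a-\theta_0)\to\mN(0,j_a^{-1})$ in distribution, where
$j_a^{-1}=j_c^{-1}-\Gamma\Delta^+\Gamma^\top$ and $\Delta^+$ is the Moore--Penrose
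inverse. For every $M$, $j_a\succeq j_r$ and $j_a\succeq j_c\succeq\eta j_g$.
\item[(ii)] Fix a partition and a linear one-pass rule with $\dim\mV_l\le pK/K_1-2$
for all $l$. There are a location model with condition number $\kappa$ and a vector
$x\ne0$ such that $x^\top j(\mV)x\le\eta\,x^\top j_gx$.
\end{enumerate}
\end{theorem}

When $K/K_1\ge4$, the anchored estimator meets the restriction in part (ii) and is
therefore minimax in that class. Its $2p$ functions per set give the best possible
guarantee, even against rules that transmit all but two of the available functions.

\section{Exact Efficiency Calculations}
\label{sec:calculations}

The results above can be evaluated without Monte Carlo error. In the first
calculation, Table~\ref{tab:worst} compares the sharp guarantees. With $\kappa=4$
and three resolutions, MRRI can retain about 12\% of the one-step information,
whereas CL and the anchored estimator retain at least 64\%.

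\begin{table}[h]
\centering
\caption{Worst-case efficiency relative to one-step GMM, over all models with
condition number at most $\kappa$ and all $K_1,\ldots,K_M$.\label{tab:worst}}
\begin{tabular}{rrrrr}
$\kappa$ & CL and anchored & MRRI, $M=2$ & MRRI, $M=3$ & MRRI, $M=4$\\
2 & 0.889 & 0.640 & 0.529 & 0.447\\
4 & 0.640 & 0.221 & 0.123 & 0.073\\
9 & 0.360 & 0.048 & 0.015 & 0.005
\end{tabular}
\end{table}

In the second calculation, we consider the largest simulation design of Hector et
al.\ (2023). It has a $160\times160$ grid, an isotropic Gaussian covariance with a
nugget, covariates that are constant in space, and four resolutions with $K_m=4$.
Suppose each split is into quadrants. Reflections in the coordinate directions
preserve both the law of the field and the form of the block likelihoods, so $\rho$
is even in each coordinate. By Corollary~\ref{c:extremes}(a), MRRI has exactly the
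asymptotic covariance of CL for all six parameters. A design with this symmetry
shows neither the gain nor the loss from recursive weighting.

In the third calculation, we consider the mean of a first-order autoregression, with
$\rho(h)=\alpha^{|h|}$ and $0<|\alpha|<1$, and split intervals into thirds. The
first merge has weights proportional to $(1,1-\alpha,1)$. Hence MRRI is strictly
more efficient than the sample mean when $M=1$. By Theorem~\ref{t:short}, it is
strictly less efficient for all large $M$.

\section{Discussion}
\label{sec:discussion}

Our results leave the consistency and asymptotic normality of MRRI intact. They show
that optimality at each merge gives no efficiency guarantee that is uniform in
depth, even for well-conditioned scores. Anchoring supplies such a guarantee at the
cost of $p$ more numbers per replicate in each message and a few $p\times p$
inversions. Theorem~\ref{t:sharp}(i) uses only the recursion \eqref{e:recursion}, so
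it also bounds the explained variance of trees of least squares predictors built on
disjoint features.

Several questions remain. The constant in Theorem~\ref{t:sharp} is approached as the
number of children grows. For quadrants we have found only the order of the worst
exponent as $\kappa\to1$. The field in Theorem~\ref{t:rate} comes from a duality
argument and is not given in closed form. Theorem~\ref{t:short} requires
stationarity, and we do not know when short-range dependence bounds the loss without
it. Finally, we have let $N\to\infty$ first. The cost of estimating the weights when
$pK$ is comparable to $N$, which may favour MRRI over one-step GMM, is outside our
analysis.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{l:gaussian}}

Condition on the covariates and let $\mu$ be the mean of $y$. For
$x\in\mathbb{R}^{pK}$, the form of the Gaussian score gives
$x^\top z=v^\top(y-\mu)+(y-\mu)^\top B(y-\mu)-\tr(BC)$, with $B$ symmetric and block
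diagonal. The conditional mean is zero and the conditional variance is
$F(C)=v^\top Cv+2\tr(BCBC)$. The map $(C_1,C_2)\mapsto\tr(BC_1BC_2)$ is increasing
in each positive semidefinite argument. Hence $c_1^2F(C_B)\le F(C)\le c_2^2F(C_B)$.
Finally, $F(C_B)$ is the sum of the conditional variances of the $x_k^\top z_k$, and
so has expectation $\|x\|^2$.\qed

\subsection{Proof of Theorem~\ref{t:sharp}}

We use two single-step inequalities. The first is a known matrix Kantorovich
inequality (Liu and Neudecker, 1996). The second is of the two-vector type studied
by Bauer and Householder (1960). We include short proofs.

\begin{lemma}
\label{l:step}
Let $G$ be positive definite with condition number at most $\kappa$.
\begin{enumerate}
\item[(a)] If $S$ has full column rank and $P$ is the orthogonal projection onto
$\col(G^{-1}S)$, then $S^\top PS\succeq\eta S^\top S$.
\item[(b)] If $u,v$ are unit vectors at angle $\Phi\in[0,\pi/2]$, then
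$(u^\top Gu)(v^\top G^{-1}v)\le(1+\delta\sin\Phi)^2/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $S^\top S=I$ and that $B=G^{-1}$ has eigenvalues in
$[1-\delta,1+\delta]$. Then $B^2\preceq2B-\eta I$. With $X=S^\top BS$, this gives
$S^\top B^2S\preceq2X-\eta I\preceq X^2/\eta$. Therefore
$S^\top PS=X(S^\top B^2S)^{-1}X\succeq\eta I$.

(b) Rescale so that $G=I+\delta A$ with $\|A\|\le1$. Then
$G^{-1}\preceq(I-\delta A)/\eta$, and the arithmetic--geometric mean inequality
gives
\[
\eta\,(u^\top Gu)(v^\top G^{-1}v)\le
\bigl[1+\tfrac{\delta}{2}\tr\{A(uu^\top-vv^\top)\}\bigr]^2 .
\]
The matrix $uu^\top-vv^\top$ has eigenvalues $\pm\sin\Phi$ and is otherwise zero, so
the trace is at most $2\sin\Phi$ in absolute value.
\end{proof}

Taking $u=v$ proportional to $Dx$ in (b) and using \eqref{e:variational} gives
\eqref{e:classical}.

\paragraph{Part (i).}
Let $P_\mA$ be the orthogonal projection onto $\mW_\mA$, and put
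$Q_\mA=D^\top P_\mA D$. For block $k$ this is $\mI_k$. For any other set,
$S=U_\mA^\top D$ satisfies $S^\top S=\sum_{\mA'}Q_{\mA'}$, where $\mA'$ runs over
the children of $\mA$. The matrix $G_\mA$ is a compression of $R$, so its condition
number is at most $\kappa$. Working upwards from the blocks, $S$ has rank $p$ and
Lemma~\ref{l:step}(a) gives
\begin{equation}
\eta\sum_{\mA'}Q_{\mA'}\preceq Q_\mA\preceq\sum_{\mA'}Q_{\mA'}.
\label{e:Q}
\end{equation}
Apply the left inequality at resolutions $M-1,\ldots,1$. With $U=U_{\mA_0}$, we
obtain $D^\top UU^\top D\succeq\eta^{M-1}D^\top D$.

Fix $x\ne0$. Let $v=Dx/\|Dx\|$ and $u=UU^\top v/\|U^\top v\|$. Their angle satisfies
$\cos^2\Phi\ge\eta^{M-1}$. By \eqref{e:variational} and Lemma~\ref{l:step}(b),
\begin{equation}
\frac{x^\top j_rx}{x^\top j_gx}\ge
\frac{\cos^2\Phi}{(u^\top Ru)(v^\top R^{-1}v)}\ge
\frac{\eta\cos^2\Phi}{(1+\delta\sin\Phi)^2}.
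\label{e:angle}
\end{equation}
The right side decreases in $\Phi$ and equals $E_M(\kappa)$ when
$\cos^2\Phi=\eta^{M-1}$.

\paragraph{Part (ii).}
It suffices to take $p=1$, since replacing $R$ and $D$ by $R\otimes I_p$ and
$D\otimes I_p$ gives the general case. Identify $\mathbb{R}^K$ with
$(\mathbb{R}^b)^{\otimes M}$, where factor $m$ records the child chosen at
resolution $m$. With $e=b^{-1/2}\bone_b$, we have $D=\sqrt K\,e^{\otimes M}$.

\emph{Step 1: the model.} Let $e_*$ be the unit vector with entries $\pm b^{-1/2}$
in the repeating pattern $(+,-,+,-)$. Let $J$ be diagonal with entries repeating
$(1,1,-1,-1)$. Then $e,e_*,Je,Je_*$ are orthonormal. The projection $\Pi$ onto their
span has all diagonal entries equal to $4/b$. Define
\[
H_0=\delta(ee^\top-e_*e_*^\top)-\sqrt\eta\,(ee_*^\top+e_*e^\top),\qquad
H=H_0-JH_0J .
\]
Then $H$ is symmetric with zero diagonal, and $H^2=\Pi$. Put
$\delta_b=\delta(1-4/b)$, and let $a$ be the unit vector in the direction of
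\[
(I-\delta_bH)e=(1-\delta\delta_b)e+\delta_b\sqrt\eta\,e_* .
\]
Let $\tilde a=a^{\otimes(M-1)}$ and $\tilde e=e^{\otimes(M-1)}$, and let
$\Phi\in(0,\pi/2)$ be their angle. The matrix
$Z=(\tilde a\tilde a^\top-\tilde e\tilde e^\top)/\sin\Phi$ has eigenvalues $\pm1$ on
the span of $\tilde a$ and $\tilde e$. It satisfies
$\tilde a^\top Z\tilde a=\sin\Phi=-\tilde e^\top Z\tilde e$. Define
\begin{align*}
A_1&=(ee^\top-e_*e_*^\top)\otimes Z,\\
A_m&=I^{\otimes(m-2)}\otimes(I-\Pi)\otimes H\otimes(aa^\top)^{\otimes(M-m)},
\qquad m=2,\ldots,M,
\end{align*}
and set $A=\sum_mA_m$ and $R=I+\delta A$.

Factor $m$ of $A_m$ has zero diagonal, so $R$ has unit diagonal. If $l<m$, the range
of $A_l$ is fixed by $\Pi$ acting in factor $m-1$, while $A_m$ has $I-\Pi$ in that
factor. Hence $A_mA_l=0$. Each $A_m$ has norm one and $A_1$ has eigenvalues $\pm1$.
The extreme eigenvalues of $R$ are therefore $1\pm\delta$, and its condition number
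is $\kappa$.

\emph{Step 2: the weights.} Let $\epsilon_1,\ldots,\epsilon_b$ be the standard basis
of $\mathbb{R}^b$. We claim that, for $1\le m\le M$, the set $(k_1,\ldots,k_m)$ has
weight space spanned by
$\epsilon_{k_1}\otimes\cdots\otimes\epsilon_{k_m}\otimes a^{\otimes(M-m)}$. This
holds for $m=M$. Suppose it holds for some $m\ge2$. For a set at resolution $m-1$ we
may then take
\[
U=\epsilon_{k_1}\otimes\cdots\otimes\epsilon_{k_{m-1}}\otimes I\otimes
a^{\otimes(M-m)}.
\]
The matrix $U^\top A_lU$ vanishes for $l<m$, because of the zero diagonal in factor
$l$. It vanishes for $l>m+1$, because $(I-\Pi)a=0$. It equals $(1-4/b)H$ for $l=m$,
and it is a multiple of $I-\Pi$ for $l=m+1$. Thus $G=U^\top RU$ acts as
$I+\delta_bH$ on the range of $\Pi$, and $G(I-\delta_bH)e=(1-\delta_b^2)e$. Since
$U^\top D$ is a positive multiple of $e$, the vector $G^{-1}U^\top D$ is
proportional to $a$. This proves the claim.

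\emph{Step 3: the informations.} At resolution $0$, $U=I\otimes\tilde a$ and
$U^\top D=\sqrt K\cos\Phi\,e$. Here
$U^\top A_1U=\sin\Phi\,(ee^\top-e_*e_*^\top)$, and $U^\top A_lUe=0$ for $l\ge2$.
Hence $j_r=K\cos^2\Phi/(1+\delta\sin\Phi)$.

Next, $A_lD=0$ for $l\ge2$ and $A_1^2D=D$. Thus $R^{-1}D=(I-\delta A_1)D/\eta$ and
$j_g=K(1+\delta\sin\Phi)/\eta$. The ratio $j_r/j_g$ is exactly the right side of
\eqref{e:angle}. As $b\to\infty$, $e^\top a\to\sqrt\eta$, so
$\cos^2\Phi\to\eta^{M-1}$.\qed

\subsection{Proof of Theorem~\ref{t:rate}}

Integrals are over the torus $[0,2\pi)^2$ with normalized Lebesgue measure, and
function spaces are real. For $\ell\in\{0,1\}^2$, let $e(\ell)=1/2$ and
$e_*(\ell)=(-1)^{\ell_1+\ell_2}/2$. For $t\in[0,1]$, define the unit vector
$a=(e+te_*)/(1+t^2)^{1/2}$ and the even functions
\[
q(\omega)=\Bigl|\sum_\ell a(\ell)\exp(\mathrm{i}\ell^\top\omega)\Bigr|^2,\qquad
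g(\omega)=-\sin\omega_1\sin\omega_2+t(1-\cos\omega_1)(1-\cos\omega_2).
\]
Note that $\int g=t$ and $|g|\le5$. Let $(T\varphi)(\omega)=q(\omega)\varphi(2\omega)$
and $q_n=T^n1$, so that $(T^n\varphi)(\omega)=q_n(\omega)\varphi(2^n\omega)$.

Write $\mM_n\varphi(\omega)$ for the mean of $\varphi$ over the $4^n$ solutions
$\omega'$ of $2^n\omega'=\omega$. Then
$\int\varphi_1(\omega)\varphi_2(2^n\omega)=\int(\mM_n\varphi_1)\varphi_2$.
Parseval's identity on $\{0,1\}^2$ gives $\mM_1q=1$, and hence $\mM_nq_n=1$. In
particular, $T$ preserves integrals and is an isometry of $L^1$.

We seek an even, nearly constant density $f$ such that
\begin{equation}
\int f\,T\varphi=\int f\varphi\quad\text{for all }\varphi\in L^1,\qquad
\int fg=0.
\label{e:fixed}
\end{equation}
Steps 1--3 give a lower bound, uniform in small $t$, on
$s_n=\|\sum_{m=0}^{n-1}T^mg\|_1$. Step 4 deduces \eqref{e:fixed}, and Step 5 derives
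the theorem from it.

\emph{Step 1: the $q_n$ have little overlap.} Let
$\nu(t)=\max_\omega\mM_2(q_2^{1/2})(\omega)$, which is continuous in $t$. By the
Cauchy--Schwarz inequality, $\nu(t)\le1$. Equality requires $q_2=1$ at all sixteen
preimages of some point.

At $t=0$ we have $q_n(\omega)=F_{2^n}(\omega_1)F_{2^n}(\omega_2)$, where
\[
F_L(x)=\sum_{|k|<L}(1-|k|/L)\exp(\mathrm{i}kx)
\]
is the Fej\'er kernel. Equality would force $F_4$ to take one positive value at four
points $x+k\pi/2$. Now $2F_4(x)(1-\cos x)=\sin^2(2x)$, and the right side is the
same at these points. The cosine would then take one value at four distinct points
of the circle, which is impossible. So $\nu(0)<1$, and there are $t_1>0$ and $\nu<1$
with $\nu(t)\le\nu$ for $t\le t_1$.

Since $q_{n+2}(\omega)=q_2(\omega)q_n(4\omega)$, we get
$\int q_{n+2}^{1/2}\le\nu\int q_n^{1/2}$. For $k<m$ we also have
$(q_kq_m)^{1/2}=T^k(q_{m-k}^{1/2})$. Therefore
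\begin{equation}
\int(q_kq_m)^{1/2}\le\nu^{\lfloor(m-k)/2\rfloor},\qquad t\le t_1.
\label{e:overlap}
\end{equation}

\emph{Step 2: $s_n$ is almost superadditive.} Let $X=\sum_{k<n}T^kg$ and
$Y=\sum_{n\le m<n+n'}T^mg$. Their $L^1$ norms are $s_n$ and $s_{n'}$. Pointwise,
\[
|X+Y|\ge|X|+|Y|-2|XY|^{1/2},\qquad
|XY|^{1/2}\le5\sum_{k<n\le m}(q_kq_m)^{1/2}.
\]
At most $l$ pairs in the last sum have $m-k=l$. By \eqref{e:overlap}, for
$t\le t_1$,
\begin{equation}
s_{n+n'}\ge s_n+s_{n'}-C_0,\qquad
C_0=10\sum_{l\ge1}l\,\nu^{\lfloor l/2\rfloor}<\infty.
\label{e:super}
\end{equation}

\emph{Step 3: $s_n$ grows linearly.} Let $\zeta(x)=1-x/\pi$ on $[0,2\pi)$. Then
$|\zeta|\le1$, and $(2\pi)^{-1}\int_0^{2\pi}\zeta(x)\sin(kx)\,dx=1/(\pi k)$ for
$k\ge1$. Hence, for every $n\ge1$,
\[
\frac1{2\pi}\int_0^{2\pi}\zeta(x)\sin(nx)F_n(x)\,dx
=\sum_{|k|<n}\frac{1-|k|/n}{\pi(n+k)}\ge\frac1{2\pi}.
\]
At $t=0$, $T^mg(\omega)=-\prod_{l=1}^2\sin(2^m\omega_l)F_{2^m}(\omega_l)$.
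Integrating against $-\zeta(\omega_1)\zeta(\omega_2)$ shows that
$s_n\ge n/(4\pi^2)$ at $t=0$.

Since $4\pi^2<40$, we can fix $L$ with $s_L-C_0>L/40$ at $t=0$. As $s_L$ is
continuous in $t$, the same holds for $t\le t_0$, for some $t_0\in(0,t_1]$. By
\eqref{e:super},
\begin{equation}
s_{nL}\ge nL/40\qquad\text{for all }n\ge1\text{ and }t\le t_0.
\label{e:linear}
\end{equation}

\emph{Step 4: the spectral density.} Put $c=\min(t_0,1/40)$ and $t=c\delta$. For
$\varphi\in L^1$, the isometry property and telescoping give
\[
n\|g-(\varphi-T\varphi)\|_1\ge
\Bigl\|\sum_{m<n}T^m(g-\varphi+T\varphi)\Bigr\|_1\ge s_n-2\|\varphi\|_1.
\]
By \eqref{e:linear}, $g$ is at distance at least $1/40$ from the subspace
$\{\varphi-T\varphi:\varphi\in L^1\}$. The Hahn--Banach theorem gives a function
$\chi$ with $|\chi|\le40$ that annihilates this subspace and has $\int\chi g=1$.
Since $q$ and $g$ are even, we may replace $\chi$ by its even part.

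The function $1-t\chi$ satisfies \eqref{e:fixed}, because $T$ preserves integrals
and $\int g=t$. Its values lie in $[1-\delta,1+\delta]$. Let $f$ be this function
normalized to have integral one. Then $\sup f\le\kappa\inf f$, and so
$1/\kappa\le f\le\kappa$. Let $z$ be the centered Gaussian field with covariance
$\rho(h)=\int f(\omega)\cos(h^\top\omega)$.

\emph{Step 5: the recursion.} Let $G$ be the covariance matrix of $z$ on
$\{0,1\}^2$. As $\rho(-h)=\rho(h)$, it commutes with the reflection
$\ell\mapsto(1,1)-\ell$. It therefore preserves the fixed space of this reflection,
which is the span of $e$ and $e_*$. Direct calculation gives
\begin{align*}
e_*^\top Ge&=\tfrac12\{\rho(1,1)-\rho(1,-1)\},\\
e_*^\top Ge_*&=\rho(0,0)-\rho(1,0)-\rho(0,1)+\tfrac12\{\rho(1,1)+\rho(1,-1)\}.
\end{align*}
Hence $e_*^\top G(e+te_*)=\int fg=0$. It follows that $G^{-1}e$ is proportional to
$a$.

The first merge thus produces the field $z'(k)=\sum_\ell a(\ell)z(2k+\ell)$, whose
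sensitivity is $\sum_\ell a(\ell)=2/(1+t^2)^{1/2}$. By \eqref{e:fixed}, its
covariance at lag $h$ is
\[
\int f(\omega)q(\omega)\cos(2h^\top\omega)=\int f(\omega)\cos(h^\top\omega)=\rho(h).
\]
So $z'$ has the law of $z$, and every later merge also has weights $a$. After $M$
merges the estimating function has variance one and squared sensitivity
$\{4/(1+t^2)\}^M$. This gives $j_r=K^{1-\gamma}$. Finally, $R\preceq\kappa I$, so
$j_c=K^2/(\bone^\top R\bone)\ge K/\kappa$.\qed

\subsection{Proof of Theorem~\ref{t:short}}

Replacing $D$ by $D\mI^{-1/2}$ leaves the weight spaces unchanged and transforms all
informations by the same congruence. We may therefore take $\mI=I_p$ and
$D=\bone_K\otimes I_p$. The eigenvalues of $R$ lie in $[\lambda,\Lambda]$. We write
$|h|$ for the maximum norm.

\paragraph{Part (i).}
Let $E=RD-D\Omega$. Block row $k$ of $E$ is minus the sum of $\rho(h)$ over those
$h$ for which $k+h$ is outside the domain. These rows are bounded, and they tend to
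zero with the distance of $k$ from the boundary. Hence $\|E\|=o(K^{1/2})$. It
follows that $Kj_c^{-1}=D^\top RD/K\to\Omega$, so $\Omega\succeq\lambda I$. Also
$j_g\Omega=KI-D^\top R^{-1}E=K\{I+o(1)\}$.

\paragraph{Part (ii).}
By stationarity, the weight spaces of all cubes of side $b^m$ in the partition are
translates of one space $\mW^{(m)}$, which does not depend on $M$. Write $j^{(m)}$
and $Q^{(m)}$ for the corresponding $j(\mW_\mA)$ and $Q_\mA$. For such a cube with
$m\ge1$, use translates of one orthonormal basis for all children. Then
$U^\top D=\bone\otimes S_m$ for a $p\times p$ matrix $S_m$, and all diagonal blocks
of $G_m=U^\top RU$ equal one matrix $G_m^\circ$.

For $n\ge1$, let $\beta_m(n)\le1$ be the largest squared norm that a unit vector in
$\mW^{(m)}$ can have on the $n$ layers of blocks nearest to one face of its cube.

\emph{Step 1: some weight stays away from each face.} We claim that there are
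$m_0\ge2$ and $\vartheta<1$ with $\beta_m(b^{m-2})\le\vartheta$ for $m\ge m_0$.

Let $v\in\mW^{(m)}$ be a unit vector. By \eqref{e:recursion},
$v=UG_m^{-1}(\bone\otimes x)$ for some $x\in\mathbb{R}^p$. Thus
$U^\top Rv=\bone\otimes x$ and $\|x\|\ge\lambda b^{-d/2}$. Let $v'$ be the
restriction of $v$ to the $b^{m-2}$ layers nearest to a face. Let $U'$ be the basis
for a child touching the opposite face. That child is at distance more than
$b^m-b^{m-1}-b^{m-2}\ge b^{m-2}$ from the support of $v'$. Therefore
\[
\lambda b^{-d/2}\le\|x\|=\|U'^\top Rv\|\le
\Lambda\|v-v'\|+\sum_{|h|>b^{m-2}}\|\rho(h)\|.
\]
For large $m$ the last sum is at most $\lambda b^{-d/2}/2$. The claim follows with
$\vartheta=1-\lambda^2b^{-d}/(4\Lambda^2)$.

The restriction of $v$ to any grandchild lies in a translate of $\mW^{(m-2)}$. Hence
$\beta_m(n)\le\vartheta\beta_{m-2}(n)$ whenever $m\ge m_0$ and $n\le b^{m-2}$. Among
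the $m\ge0$ with $b^{m+1}>n$, at most $m_0+3$ violate one of these two conditions.
Consequently, for every $n\ge1$,
\begin{equation}
\sum_{m\ge0:\,b^{m+1}>n}\beta_m(n)^{1/2}\le m_0+3+\frac{2}{1-\vartheta^{1/2}}.
\label{e:boundary}
\end{equation}

\emph{Step 2: dependence between children is summable over resolutions.} Let $v$ and
$\tilde v$ be unit vectors in the weight spaces of two different children of a cube
of side $b^m$. Then $v^\top R\tilde v=\sum_h\sum_kv_k^\top\rho(h)\tilde v_{k+h}$. A
term can be nonzero only if $0<|h|<b^m$ and $k$ lies in the $|h|$ layers nearest to
one of the $2d$ faces of its child. By the Cauchy--Schwarz inequality,
\[
|v^\top R\tilde v|\le\sum_{0<|h|<b^m}\|\rho(h)\|\,\{2d\,\beta_{m-1}(|h|)\}^{1/2}.
\]
The quantity $\varepsilon_m=\|G_m-I\otimes G_m^\circ\|/\lambda$ is at most
$b^d/\lambda$ times this bound. Summing over $m$ first and using \eqref{e:boundary}
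gives $\sum_m\varepsilon_m<\infty$.

\emph{Step 3: convergence.} Both $G_m$ and $I\otimes G_m^\circ$ are at least
$\lambda I$, so each is at most $1+\varepsilon_m$ times the other. We have
\[
j^{(m)}=(\bone\otimes S_m)^\top G_m^{-1}(\bone\otimes S_m),\qquad
j^{(m-1)}=S_m^\top(G_m^\circ)^{-1}S_m.
\]
Thus $X_m=b^{-dm}j^{(m)}$ satisfies $X_0=I$ and
$(1+\varepsilon_m)^{-1}X_{m-1}\preceq X_m\preceq(1+\varepsilon_m)X_{m-1}$. The
sequence $X_m\prod_{l\le m}(1+\varepsilon_l)$ is nondecreasing and bounded. Hence
$X_m$ has a positive definite limit, and $Kj_r^{-1}=X_M^{-1}$ has a finite limit
$\Omega_r$. Since $j_r\preceq j_g$, part (i) gives $\Omega_r\succeq\Omega$.

\paragraph{Part (iii).}
Let $W$ be the basis of $\mW^{(M)}$ with $W^\top D=I$. Then $j_r^{-1}=W^\top RW$ and
$W^\top W=(Q^{(M)})^{-1}$. Write $W=D/K+V$, so that $V^\top D=0$ and
\[
KV^\top V=Y_M,\qquad\text{where }Y_m=b^{dm}(Q^{(m)})^{-1}-I.
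\]
Thus $Y_m\succeq0$, with $Y_m=0$ exactly when $\mW^{(m)}$ is the CL weight space of
its cube. By the right inequality in \eqref{e:Q}, $Y_m$ is nondecreasing in $m$.

Part (ii) gives $\|V\|^2\le\|W\|^2\le\|j_r^{-1}\|/\lambda=O(1/K)$. Hence
$V^\top RD=V^\top E=o(1)$, and
\[
Kj_r^{-1}=D^\top RD/K+KV^\top RV+o(1).
\]
Since $KV^\top RV\succeq\lambda Y_M$, letting $M\to\infty$ yields
\begin{equation}
\Omega_r\succeq\Omega+\lambda Y_m\qquad\text{for every }m.
\label{e:deficit}
\end{equation}
So $\Omega_r=\Omega$ forces $Y_m=0$ for all $m$. The converse follows from part
(i).\qed

\subsection{Proof of Corollary~\ref{c:extremes}}

(a) Take $\mI=I_p$, and suppose that the children of a cube have their CL weight
spaces, as blocks do. Block $(l,l')$ of $G$ is then a fixed multiple of the sum of
$\rho(k'-k)$ over $k$ in child $l$ and $k'$ in child $l'$. Reflections in the
coordinate midplanes of the cube preserve these sums and act transitively on the
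$2^d$ children. So all block row sums of $G$ are equal. Hence $G$ and $G^{-1}$
preserve $\col(\bone\otimes I_p)$, and the cube also has its CL weight space. The
result follows by induction.

(b) For the field in Theorem~\ref{t:rate}, Step 5 of its proof gives
$Y_m=(1+t^2)^m-1$. Fix $m$ with $Y_m>\kappa^2/\varepsilon$. Replace $\rho(h)$ by the
finitely supported covariance $\rho(h)(1-|h_1|/n)_+(1-|h_2|/n)_+$. Its spectral
density is a Fej\'er mean of $f$, and so lies between $\inf f$ and $\sup f$. Thus
(S) holds with $\lambda=1/\kappa$, and $\Omega\le\kappa$. The quantity $Y_m$ is a
continuous function of finitely many covariances, so $Y_m>\kappa^2/\varepsilon$
still holds for large $n$. Then \eqref{e:deficit} gives
$\Omega_r>\kappa/\varepsilon\ge\Omega/\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{t:anchored}}

\paragraph{Part (i).}
Let $B=\Gamma\Delta^+$. Every null vector of $\Delta$ is a null vector of $\Gamma$,
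so $B\Delta=\Gamma$. Also $B=B\Delta^+\Delta$. Put $\tau=N^{-1/4}$ and
$Y=(\widehat\Delta+\tau I)^{-1}$. Then $\|Y\|\le1/\tau$ and
$\|\Delta Y\|\le1+\|\widehat\Delta-\Delta\|/\tau=O_p(1)$. By (A),
\[
\widehat\Gamma Y-B=(\widehat\Gamma-B\widehat\Delta)Y-\tau B\Delta^+\Delta Y
=O_p(N^{-1/4}).
\]
Hence $\widehat\theta_a$ is asymptotically linear with influence function
$\xi_c-B(\xi_r-\xi_c)$. This is the residual from regressing $\xi_c$ on
$\xi_r-\xi_c$, and its covariance is $j_c^{-1}-\Gamma\Delta^+\Gamma^\top$. The
covariance is positive definite, because the residual has the form $W^\top z$ with
$W^\top D=I$. It is at most the covariance of $\xi_c-B'(\xi_r-\xi_c)$ for every
$B'$. The choices $B'=0$ and $B'=-I$, together with \eqref{e:classical}, give the
stated inequalities.

\paragraph{Part (ii).}
Take $D=\bone_K\otimes I_p$ and a unit vector $x\in\mathbb{R}^p$. Let
$\mV_1,\ldots,\mV_{K_1}$ be the subspaces that the rule selects when $R$ is the
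identity within each $\mA_l$. Let $u_l$ be the normalized restriction of $Dx$ to
$\mA_l$. By the dimension bound, there is a unit vector $v_l$ supported on $\mA_l$
and orthogonal to both $u_l$ and $\mV_l$. With indices modulo $K_1$, put
\[
A=\sum_{l=1}^{K_1}(u_lv_{l+1}^\top+v_{l+1}u_l^\top),\qquad R=I+\delta A .
\]
The $u_l$ and $v_l$ are orthonormal, and $A$ exchanges $u_l$ with $v_{l+1}$. So $R$
has condition number $\kappa$. It is the identity within each $\mA_l$, so the rule
does select $\mV_1,\ldots,\mV_{K_1}$.

Every $v_l$ is orthogonal to $\mV$, so $u^\top Ru=\|u\|^2$ for $u\in\mV$. By
\eqref{e:variational}, $x^\top j(\mV)x\le\|Dx\|^2=K$. On the other hand, $A^2Dx=Dx$
and $(Dx)^\top ADx=0$. Hence $R^{-1}Dx=(I-\delta A)Dx/\eta$ and
$x^\top j_gx=K/\eta$.\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}
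\noindent\hspace*{-1.5em}Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M.,
and Taherijam, S. (2026). Optimal rates for agentic networked information
aggregation. arXiv:2609.05318.

Bauer, F. L. and Householder, A. S. (1960). Some inequalities involving the
Euclidean condition of a matrix. \emph{Numerische Mathematik}, 2:308--311.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares.
\emph{Biometrika}, 62:121--128.

Cotton, P. (2026). Nested clustered optimization is one end of a Schur bridge, and
the interior is sometimes provably better. arXiv:2609.21271.

Dutkay, D. E. and Silvestrov, S. (2011). Reducibility of the wavelet representation
associated to the Cantor set. \emph{Proceedings of the American Mathematical
Society}, 139. arXiv:1008.4349.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an
autocorrelated disturbance. \emph{Annals of Mathematical Statistics}, 25:252--272.

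Hansen, L. P. (1982). Large sample properties of generalized method of moments
estimators. \emph{Econometrica}, 50:1029--1054.

Hector, E. C., Reich, B. J., and Eloyan, A. (2023). Distributed model building and
recursive integration for big spatial data modeling. arXiv:2305.15951.

Hector, E. C. and Song, P. X.-K. (2021). A distributed and integrated method of
moments for high-dimensional correlated data analysis. \emph{Journal of the American
Statistical Association}, 116:805--818.

Hsu, D., Karampatziakis, N., Langford, J., and Smola, A. J. (2011). Parallel online
learning. arXiv:1103.4204.

Kearns, M., Roth, A., and Ryu, E. (2025). Networked information aggregation via
machine learning. arXiv:2507.09683.

Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemporary
Mathematics}, 80:221--239.

Liu, S. and Neudecker, H. (1996). Several matrix Kantorovich-type inequalities.
\emph{Journal of Mathematical Analysis and Applications}, 197:23--26.

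Mukerjee, R. (2021). Improving upon the effective sample size based on Godambe
information for block likelihood inference. arXiv:2112.09840.

Rulli\`ere, D., Durrande, N., Bachoc, F., and Chevalier, C. (2018). Nested Kriging
predictions for datasets with a large number of observations. \emph{Statistics and
Computing}, 28:849--867.

Takos, G. and Hadjicostis, C. N. (2005). Hierarchical decentralized fusion from
correlated sensor measurements. In \emph{Proceedings of the 2005 IEEE Conference on
Networking, Sensing and Control}, 508--513.

Varin, C., Reid, N., and Firth, D. (2011). An overview of composite likelihood
methods. \emph{Statistica Sinica}, 21:5--42.

Watson, G. S. (1967). Linear least squares regression. \emph{Annals of Mathematical
Statistics}, 38:1679--1699.

\endgroup

\end{document}
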